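\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KS}{\textit{C}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{Length versus secrecy of conditional descriptions\\ for every complexity profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recipient knows a string $a$, and an eavesdropper knows a string $c$. We look for a short message $f$ that lets the recipient reconstruct a string $b$ and keeps the Kolmogorov complexity $\KS(b|c,f)$ high. An.~Muchnik proved that a message of the minimal length $\KS(b|a)$ can hide $b$ completely, provided that $\KS(a|c)\ge\KS(b|c)+\KS(b|a)$.

We give a version of this theorem for all triples $a,b,c$. With length $\KS(b|a)$ one can always achieve $\KS(b|c,f)\ge\min\{\KS(b|c),\KS(a|c)-I(b:c|a)\}$. With length $\KS(b,c|a)$ one can always achieve the largest possible value $\min\{\KS(b|c),\KS(a|c)\}$.

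Then we show that this is optimal for every complexity profile: for some triple with the given profile, no message shorter than the second one is better than the first one. Moreover, every monotone dependence of secrecy on length that respects these bounds occurs for some triple with that profile. All statements hold with precision $O(\log N)$, where $N$ bounds the lengths of the three strings; computation time is not restricted.
\end{abstract}

\section{Secret messages and their length}

This section recalls the problem and what is known about it, and explains what we are going to prove.

\subsection*{Notation}

By $\KS(x|y)$ we denote plain conditional complexity, by $|x|$ the length of a string, and by $\#X$ the cardinality of a set. Logarithms are binary. We let $[r]^+=\max\{r,0\}$ and $I(x:x'|y)=\KS(x|y)-\KS(x|x',y)$. The \emph{profile} of a triple of strings consists of the seven complexities of its nonempty subtuples.

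Our statements have a parameter $N\ge2$ that bounds the lengths of the given strings. We write $A\lesssim B$ for $A\le B+O(\log N)$, and $A\approx B$ if the inequality holds in both directions. With this precision we may assume in the proofs that $N$ is large, replace $N$ by a polynomial in $N$, and use a bounded number of polynomially bounded integers for free. We constantly use the Kolmogorov--Levin chain rule (see~\cite{suv})
$$
\KS(x,x'|y)=\KS(x|y)+\KS(x'|x,y)+O(\log \KS(x,x'|y))
$$
and the symmetry of information that follows from it. The error term here does not depend on the length of $y$.

\subsection*{Muchnik's theorem}

Let $a,b,c$ have length at most $N$. Suppose that a message $f$ leaves the recipient at most $e$ bits short of $b$, that is, $\KS(b|a,f)\le e$. (The main case is $e\approx0$.) Then
\begin{equation}\label{eq:trivial}
|f|\gtrsim\KS(b|a)-e
\qquad\text{and}\qquad
\KS(b|c,f)\lesssim\min\{\KS(b|c),\,\KS(a|c)+e\}.
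\end{equation}
Indeed, $f$ together with $e$ more bits describes $b$ given $a$; and the eavesdropper may either ignore $f$, or obtain $a$ and then act as the recipient does. We call $\KS(b|c,f)$ the \emph{secrecy} of $f$.

For $e\approx0$, Muchnik~\cite[Theorem~2]{crypto} showed that the second bound is always attained; his proof gives a message of exponential length. He also showed that both bounds are attained by the same message if $c$ is empty~\cite[Theorem~3]{crypto}. His main result~\cite[Theorem~4]{crypto} deals with nonempty $c$:
\begin{quote}
if $\KS(a|c)\ge\KS(b|c)+\KS(b|a)+d\log N$ for a large enough constant $d$, then some $f$ has $|f|\lesssim\KS(b|a)$, $\KS(b|a,f)\approx0$ and $\KS(b|c,f)\approx\KS(b|c)$.
\end{quote}

Some assumption is needed for this conclusion. Let $a$ and $b$ be strings of lengths $m>n$ that are jointly random relative to the oracle $\mathbf 0'$. Under some restrictions on $m,n,l$, Theorem~5 of~\cite{crypto} provides a string $c$ of complexity $n+l$, independent of $b$, against which messages of complexity below $l$ have secrecy at most $m-n$. Caillat-Grenier, Romashchenko and Zyavgarov~\cite[Section~4]{crz} found an algebraic example that needs no oracle. There $a$ and $b$ are independent strings of the same complexity, and $c$ is a polynomial whose graph contains $\langle a,b\rangle$. Their argument shows that a message that leaks nothing must be about as long as $c$, and they note that $c$ itself is such a message. Both examples concern special profiles.

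\subsection*{Two critical lengths}

We find what can be guaranteed for each profile, each length and each value of $e$. For a triple $a,b,c$ let
$$
S(e,\delta)=\min\bigl\{\KS(b|c),\ [\KS(a|c)+e-\delta]^+\bigr\}.
$$
Thus $S(e,0)$ is the upper bound in~\eqref{eq:trivial}, and $S(e,\delta)$ is what remains of it when $\delta$ bits of the ``key'' $a$ are wasted. With logarithmic precision, the best secrecy that can be guaranteed for all triples with a given profile is as follows:
\begin{center}
\begin{tabular}{l|l}
allowed length $L$ & guaranteed secrecy\\ \hline
$L+e<\KS(b|a)$ & no message exists\\
$\KS(b|a)\le L+e<\KS(b,c|a)$ & $S(e,I(b:c|a))$\\
$\KS(b,c|a)\le L+e$ & $S(e,0)$
\end{tabular}
\end{center}
So in the worst case extra length gives nothing until it suffices to tell the recipient everything the eavesdropper knows.

The messages are constructed in Theorem~\ref{th:main}, which contains Theorems~2, 3 and~4 of~\cite{crypto} as special cases. The harder part is Theorem~\ref{th:curves}. It shows that the table cannot be improved for any profile, and that an individual triple may have any monotone behavior between the table and the bounds~\eqref{eq:trivial}. Finally, Theorem~\ref{th:pair} extends Muchnik's negative result to all pairs $a,b$ and reduces the complexity of $c$ from $n+l$ to $l$.

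All three theorems come from one hash function. In the positive result it is used by the sender, and in the negative results its value is given to the eavesdropper.

\section{A combinatorial construction of short messages}

We need a hash function with a seed such that each hash bit reduces the complexity of the argument by one bit. Usually the seed is chosen at random after the argument and the condition are fixed. This is not enough for us: in the negative results the condition is the message, and the message may depend on the seed. So we want the hash function to work for \emph{every} seed that is not simple given the argument and the condition.

\subsection*{Combinatorial statement}

We start with one hash bit. Let $n\ge2$, and let $\Sigma$ (seeds) and $X$ (arguments) be sets with at most $2^n$ elements each. Assume that for every $\sigma\in\Sigma$ the set $X$ is partitioned into \emph{$\sigma$-classes}. Consider a table $H\colon\Sigma\times X\to\{0,1\}$.

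A set $Q\subset X$ is \emph{$\sigma$-unbalanced} if $\#Q\ge2n^3$ and $H(\sigma,\cdot)$ takes the same value on more than $(\frac12+\frac1n)\#Q$ elements of $Q$. A \emph{list} is a sequence of distinct elements of $X$. A pair $\langle\sigma,x\rangle$ is \emph{exceptional} for a list $R$ if some initial segment of $R$ contains $x$ and intersects the $\sigma$-class of $x$ in a $\sigma$-unbalanced set.

\begin{lemma}\label{lem:table}
For any such $\Sigma$, $X$ and partitions there is a table $H$ for which every list $R$ has at most $3n^3\,\#R$ exceptional pairs.
\end{lemma}

The point is that the bound does not contain the factor $\#\Sigma$: an average element of $R$ has only polynomially many bad seeds. Initial segments appear in the definition because our lists will be enumerated, and we need to enumerate the exceptional pairs too. The general plan (choose a random table, then show that exceptions are few and enumerable, hence simple) goes back to Muchnik~\cite{codes,crypto}; tables with related balancing properties were used by Zimand~\cite{zimand} to extract complexity.

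\textbf{Proof}. Fill the table with independent uniformly random bits, and fix a list $R$ of length $r\ge1$. For a seed $\sigma$ and a $\sigma$-class $P$, let $Z_{\sigma,P}$ be the length of the longest $\sigma$-unbalanced initial segment of the sublist $R\cap P$, or $0$ if there is none. The number of exceptional pairs is $Z=\sum_{\sigma,P}Z_{\sigma,P}$. The summands depend on disjoint parts of the table, so they are independent.

By Hoeffding's inequality~\cite{hoeffding}, a fixed set of size $q$ is $\sigma$-unbalanced with probability at most $2\exp(-2q/n^2)\le2^{1-2q/n^2}$. Therefore
$$
\mathbf E\,2^{Z_{\sigma,P}/n^2}\le 1+\sum_{2n^3\le q\le\#(R\cap P)}2^{q/n^2}\,2^{1-2q/n^2}\le1+\#(R\cap P)\,2^{1-2n}.
$$
The sum of $\#(R\cap P)$ over all $\sigma$ and $P$ is at most $2^nr$. Multiplying the bounds, we get $\mathbf E\,2^{Z/n^2}\le\exp(2^{1-n}r)\le2^r$. By Markov's inequality, the event $Z>3n^3r$ has probability at most $2^{r-3nr}$. There are at most $2^{nr}$ lists of length $r$, so the table fails with probability at most $\sum_{r\ge1}2^{-(2n-1)r}\le1/7$.\eop

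\subsection*{Hashing with a weak seed}

Fix integers $0\le k_1\le k\le N$. We define $k$ hash bits for a pair $\langle a,b\rangle$ of strings of length at most $N$. The first $k_1$ bits will depend on $b$ only, and the remaining ones on the whole pair.

A \emph{seed of level $j$} is a sequence $\sigma_j=\langle s_1,\ldots,s_j\rangle$ of strings of length at most $N$. Its prefixes are denoted by $\sigma_0,\ldots,\sigma_{j-1}$. For $j\le k_1$ let $X_j$ be the set of all strings of length at most $N$, and for $j>k_1$ let $X_j$ be the set of all pairs of such strings. The $j$th hash bit is
$$
h_j=H_j(\sigma_j,b)\quad\text{if } j\le k_1,\qquad
h_j=H_j(\sigma_j,\langle a,b\rangle)\quad\text{if } j>k_1.
$$

The tables $H_1,\ldots,H_k$ are chosen one after another. To choose $H_j$, put two elements of $X_j$ in the same $\sigma_j$-class if their bits $h_1,\ldots,h_{j-1}$, computed with the prefixes of $\sigma_j$, coincide. Apply Lemma~\ref{lem:table} to these partitions with $n=(N+1)^2$; both $X_j$ and the set of seeds of level $j$ have at most $2^n$ elements. Let $H_j$ be the first suitable table found by exhaustive search. Then all the tables can be computed from $N,k_1,k$.

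For $i\le k$ we denote by $u_i=\langle\sigma_i,h_1\ldots h_i\rangle$ the first $i$ hash bits of $\langle a,b\rangle$ together with their seed.

\begin{lemma}\label{lem:hash}
There is a constant $d$ with the following property. Let $a,b$ have length at most $N$, let $\sigma_i$ be a seed of level $i\le k$, and let $y$ be any string. Call an index $j\in\{1,\ldots,i\}$ \emph{fresh for $y$} if $\KS(\sigma_j|a,b,y)>d\log N$. If there are at least $m_1\ge0$ fresh indices $j\le k_1$ and at least $m_2\ge0$ fresh indices $j>k_1$, then
\begin{align}
\KS(a,b|u_i,y)&\lesssim\bigl[\,[\KS(b|y)-m_1]^++\KS(a|b,y)-m_2\bigr]^+,\label{eq:pair}\\
\KS(b|u_i,y)&\lesssim[\KS(a,b|y)-m_1-m_2]^+.\label{eq:single}
\end{align}
\end{lemma}

\textbf{Proof}. Let $\beta=\KS(b|y)$ and $\gamma=\KS(a|b,y)$, so that $\beta+\gamma\approx\KS(a,b|y)$. Considering only strings of length at most $N$, let
$$
B=\{b':\KS(b'|y)\le\beta\},\qquad
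R=\{\langle a',b'\rangle: b'\in B,\ \KS(a'|b',y)\le\gamma\}.
$$
Then $b\in B$, $\langle a,b\rangle\in R$, $\#B<2^{\beta+1}$, and each $b'$ occurs in fewer than $2^{\gamma+1}$ pairs of $R$. Both sets can be enumerated given $y$ and $O(\log N)$ bits. The order of enumeration makes them lists.

Suppose that $j\le k_1$ and that $\langle\sigma_j,b\rangle$ is exceptional for the list $B$ and the table $H_j$. There are at most $3n^3\,2^{\beta+1}$ exceptional pairs. They can be enumerated given $y$ and $O(\log N)$ bits, since each of them is witnessed by an initial segment of $B$. Hence $\KS(\sigma_j,b|y)\lesssim\beta$, and the chain rule gives $\KS(\sigma_j|b,y)\lesssim0$. In the same way, if $j>k_1$ and $\langle\sigma_j,\langle a,b\rangle\rangle$ is exceptional for $R$ and $H_j$, then $\KS(\sigma_j,a,b|y)\lesssim\beta+\gamma$ and therefore $\KS(\sigma_j|a,b,y)\lesssim0$. We choose $d$ so large that neither case is possible for a fresh index.

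Let $i_1=\min\{i,k_1\}$ and $\theta=\frac12+\frac1n$. Note that $\theta^m\le8\cdot2^{-m}$ for $0\le m\le n$. For $j\le i_1$ let $B_j$ consist of the elements of $B$ that have the same first $j$ hash bits as $b$. Then $B_j\subset B_{j-1}$, and $B_{j-1}$ is the intersection of $B$ with the $\sigma_j$-class of $b$. If $j$ is fresh, this intersection is not $\sigma_j$-unbalanced, so $\#B_j\le\max\{2n^3,\theta\,\#B_{j-1}\}$. By induction $\#B_{i_1}\le\max\{2n^3,\theta^{m_1}\#B\}$, and so
\begin{equation}\label{eq:cell}
\log\#B_{i_1}\lesssim[\beta-m_1]^+.
\end{equation}

For $i_1\le j\le i$ let $R_j$ consist of the pairs in $R$ that have the same first $j$ hash bits as $\langle a,b\rangle$. We have $\#R_{i_1}\le2^{\gamma+1}\#B_{i_1}$. The same induction gives $\#R_i\le\max\{2n^3,\theta^{m_2}\#R_{i_1}\}$. The set $R_i$ contains $\langle a,b\rangle$ and can be enumerated given $u_i$, $y$ and $O(\log N)$ bits. Describing $\langle a,b\rangle$ by its position in this enumeration, we get~\eqref{eq:pair}.

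If $\beta>m_1$, then~\eqref{eq:single} follows from~\eqref{eq:pair}. If $\beta\le m_1$, we describe $b$ by its position in the enumeration of $B_{i_1}$, and~\eqref{eq:cell} gives $\KS(b|u_i,y)\lesssim0$.\eop

For a random seed of logarithmic length, the lemma turns into Muchnik's theorem on conditional codes~\cite{codes} (see~\cite[Theorem~5]{fork} for a version with arbitrary fingerprint length). We use it in the following form:
\begin{quote}
for every string $x$ of length at most $N$, every $k\le N$ and any two conditions $y,y'$ there is a $k$-bit string $p$, a \emph{fingerprint} of $x$, such that $\KS(p|x)\approx0$,
$$
\KS(x|p,y)\lesssim[\KS(x|y)-k]^+\quad\text{and}\quad \KS(x|p,y')\lesssim[\KS(x|y')-k]^+.
$$
\end{quote}
To obtain it, let $a$ be empty, $b=x$ and $k_1=k$. Let $s_1$ have length $\lceil(d+1)\log N\rceil$, and let the other $s_j$ be empty. For a fixed condition, all but an $O(1/N)$-fraction of the strings $s_1$ make all indices fresh. Take $s_1$ that does so for both conditions, let $p=h_1\ldots h_k$, and apply~\eqref{eq:single}. The seed costs only $O(\log N)$ bits.

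\subsection*{Main result}

\begin{theorem}\label{th:main}
Let $a,b,c$ be any strings of length at most $N$, and let $e\ge0$ be an integer.

\textup{(i)} There is a string $f$ with $|f|\lesssim[\KS(b|a)-e]^+$ and $\KS(f|a,b)\approx0$ such that
$$
\KS(b|a,f)\lesssim e,\qquad
\KS(b|c,f)\gtrsim\min\{\KS(b|c),\ \KS(a|c)+e-I(b:c|a)\}.
$$

\textup{(ii)} There is a string $f$ with $|f|\lesssim[\KS(b,c|a)-e]^+$ and $\KS(f|a,b,c)\approx0$ such that
$$
\KS(b|a,f)\lesssim e,\qquad
\KS(b|c,f)\gtrsim\min\{\KS(b|c),\ \KS(a|c)+e\}.
$$
\end{theorem}

Let us compare the case $e=0$ with~\cite{crypto}. By the chain rule,
\begin{equation}\label{eq:identity}
\KS(a|c)-I(b:c|a)\approx\KS(a,b|c)-\KS(b|a)\approx\KS(b|c)+\KS(a|b,c)-\KS(b|a).
\end{equation}
So the message in~(i) has minimal length and leaks at most $[\KS(b|a)-\KS(a|b,c)]^+$ bits about $b$. In particular, it leaks nothing if $\KS(a|b,c)\gtrsim\KS(b|a)$. Muchnik's assumption is equivalent to the stronger inequality $\KS(a|b,c)\gtrsim\KS(b|a)+\KS(b|a,c)$. (An inspection of his proof shows that it works under the weaker one as well.) For empty $c$, part~(i) is his Theorem~3. Part~(ii) is his Theorem~2 with a message of length $\KS(b,c|a)$. For example, if $c$ is simple given $a$ and $b$, then minimal length and maximal secrecy are always compatible.

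Both parts follow from one construction. We first give the recipient an auxiliary string $u$, making no attempt to hide it, and then send a fingerprint of the \emph{pair} $\langle a,b\rangle$. For the recipient this is just a fingerprint of $b$. For the eavesdropper, as much of it as possible is spent on $a$. Two-layer schemes with an auxiliary variable are known in the Shannon version of the problem; see Prabhakaran and Ramchandran~\cite{pr} and G\"und\"uz, Erkip and Poor~\cite{gep}.

\begin{lemma}\label{lem:aux}
For any strings $a,b,c,u$ of length at most $N$ and any integer $e\ge0$ there is a string $f$ such that $|f|\lesssim[\KS(b,u|a)-e]^+$, $\KS(f|a,b,u)\approx0$, $\KS(b|a,f)\lesssim e$ and
$$
\KS(b|c,u,f)\gtrsim\min\{\KS(b|c,u),\ \KS(a,b|c,u)-\KS(b|a,u)+e\}.
$$
\end{lemma}

\textbf{Proof}. Let
$$
m=\KS(b|a,u),\qquad r=[m-e]^+,\qquad e'=[e-m]^+,\qquad r'=[\KS(u|a)-e']^+.
$$
Let $p$ be an $r'$-bit fingerprint of $u$ for the condition $a$. Let $q$ be an $r$-bit fingerprint of $\langle a,b\rangle$ for the conditions $\langle a,u\rangle$ and $\langle b,c,u\rangle$. The message is $f=pq$. It is simple given $a,b,u$, and its length is
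$$
r'+r=[\KS(u|a)+m-e]^+\approx[\KS(b,u|a)-e]^+.
$$

For the recipient we have $\KS(u|a,p)\lesssim e'$ and $\KS(b|a,u,q)\lesssim m-r$. Since $e'+m-r=e$, this gives $\KS(b|a,f)\lesssim e$.

For the eavesdropper, note that $p$ is simple given $u$ and that $q$ has only $r$ bits. Therefore
\begin{align*}
\KS(b|c,u,f)&\approx\KS(a,b|c,u,q)-\KS(a|b,c,u,q)\\
&\gtrsim\KS(a,b|c,u)-r-[\KS(a|b,c,u)-r]^+\\
&\approx\min\{\KS(b|c,u),\ \KS(a,b|c,u)-r\}.
\end{align*}
If $r=m-e$, this is the required bound. Otherwise $r=0$, and the last minimum is $\KS(b|c,u)$ with our precision.\eop

\textbf{Proof} of Theorem~\ref{th:main}. For~(i), apply Lemma~\ref{lem:aux} with empty $u$ and use~\eqref{eq:identity}. For~(ii), apply it with $u=c$ and note that $\KS(a,b|c)-\KS(b|a,c)\approx\KS(a|c)$.\eop

\section{Matching negative results and open questions}

The two messages of Theorem~\ref{th:main} differ in length by $\KS(c|a,b)$ (for $e=0$). One might expect that half of this extra length buys half of the missing secrecy. We now show that this cannot be guaranteed for any profile. Let us first look at a simple case informally.

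Let $a$ and $b$ be independent random strings of lengths $1.5n$ and $n$. Let $c$ consist of a random seed of length $l$ and $n$ hash bits of $\langle a,b\rangle$. Here $\KS(b|c)\approx n$ and $\KS(b,c|a)\approx n+l$. A message that gives $b$ to the recipient spends $n$ bits on this task. If it is noticeably shorter than $n+l$, it has no room for the whole seed, so the seed is not simple given $a,b,f$. Then Lemma~\ref{lem:hash} applies with $y=f$. Since $\KS(a,b|f)\lesssim1.5n$, the hash bits leave the eavesdropper only $0.5n$ bits to guess.

To get an arbitrary profile, we let the strings share some blocks and let some hash bits depend on $b$ alone. To get an arbitrary dependence of secrecy on length, we let different hash bits use prefixes of the seed of different complexities. A message with $t$ spare bits can then neutralize the hash bits whose seeds have complexity at most $t$, and no others. In the next theorem $\kappa(t)$ is the number of hash bits that remain.

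\begin{theorem}\label{th:curves}
Let $a_0,b_0,c_0$ be strings of length at most $N$. Let $\kappa$ be a non-increasing function with non-negative integer arguments and values such that $\kappa(0)\le[I(b_0:c_0|a_0)]^+$ and $\kappa(t)=0$ for $t\ge\KS(c_0|a_0,b_0)$. Then there are strings $a,b,c$ of length $O(N)$ that have the same profile as $a_0,b_0,c_0$ up to $O(\log N)$ and satisfy the following for all integers $t,e\ge0$.

\textup{(A)} There is a string $f$ with $|f|\lesssim[\KS(b|a)+t-e]^+$, $\KS(f|a,b)\lesssim t$, $\KS(b|a,f)\lesssim e$ and
$$
\KS(b|c,f)\gtrsim S(e,\kappa(t)).
$$

\textup{(B)} If $\KS(b|a,f)\le e$, and either $|f|\le\KS(b|a)+t-e$ or $\KS(f|a,b)\le t$, then
$$
\KS(b|c,f)\lesssim S(e,\kappa(t)).
$$
The hidden constants do not depend on the strings, on $t$ and $e$, or on $\kappa$.
\end{theorem}

Before the proof, let us see what this says about Theorem~\ref{th:main}. Denote $[I(b_0:c_0|a_0)]^+$ by $K$ and $\KS(c_0|a_0,b_0)$ by $l$.

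First let $\kappa(t)=K$ for all $t<l$. Then~(B) gives the middle line of the table in Section~1, so both the secrecy in~(i) and the length needed to exceed it are optimal for every profile. We also get the exact assumption for Muchnik's theorem. Its conclusion (minimal length and no leak) holds for all triples with a given profile if and only if at least one of the following is true:
\begin{itemize}
\item $\KS(a|b,c)\gtrsim\KS(b|a)$;
\item $\KS(b|c)\approx0$;
\item $\KS(c|a,b)\approx0$ and $\KS(a|c)\gtrsim\KS(b|c)$.
\end{itemize}
(The constants on each side of this equivalence depend on those on the other side.) Each case is sufficient by Theorem~\ref{th:main}. Conversely, suppose that the conclusion holds for the triple just constructed, and apply~(B) with suitable $t,e=O(\log N)$. If $t\ge l$, we get the third case. If $t<l$, then by~\eqref{eq:identity} we get $\KS(b|c)\lesssim[\KS(b|c)+\KS(a|b,c)-\KS(b|a)]^+$, which gives one of the first two.

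Now consider the best secrecy $g(t)$ of a message of length at most $\KS(b|a)+t$, for $e\approx0$. By Theorem~\ref{th:main} and~\eqref{eq:trivial}, for every triple with the given profile this is a non-decreasing function with values between $S(0,K)$ and $S(0,0)$ that equals $S(0,0)$ for $t\ge l$ (with logarithmic precision in both coordinates). There are no other restrictions. Given any integer-valued function $g$ with these properties, let $\kappa(t)=\min\{K,\KS(a_0|c_0)-g(t)\}$ for $t<l$; then $S(0,\kappa(t))\approx g(t)$. This is similar in spirit to the theorem of Vereshchagin and Vit\'anyi~\cite{vv} on the possible shapes of structure functions.

\medskip
\textbf{Proof} of Theorem~\ref{th:curves}.

\emph{Parameters.} Let $n_a=\KS(a_0|b_0,c_0)$, $n_b=\KS(b_0|a_0,c_0)$ and $l=\KS(c_0|a_0,b_0)$. Let $z=I(a_0:b_0)-I(a_0:b_0|c_0)$. With our precision $z$ is symmetric in the three strings; it may be negative. Put $n_{abc}=[z]^+$ and $k_2=[-z]^+$, and choose non-negative integers
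$$
n_{ab}\approx I(a_0:b_0)-n_{abc},\qquad
n_{ac}\approx I(a_0:c_0)-n_{abc},\qquad
k_1\approx I(b_0:c_0)-n_{abc}.
$$
This is possible: the first difference equals $\min\{I(a_0:b_0),I(a_0:b_0|c_0)\}\gtrsim0$, and the others are similar. Let $k=k_1+k_2$. Since $z=n_{abc}-k_2$, we have
\begin{equation}\label{eq:atoms}
I(a_0:b_0|c_0)\approx n_{ab}+k_2,\qquad
I(a_0:c_0|b_0)\approx n_{ac}+k_2,\qquad
I(b_0:c_0|a_0)\approx k.
\end{equation}
Increasing $k_1$ by $O(\log N)$ if needed, we ensure that $k\ge\kappa(0)$. All these numbers are $O(N)$. We use the hash function of Section~2 with these $k_1$ and $k$, and with $N^2$ in place of $N$.

\emph{The seed.} For $1\le j\le k$ let $t_j$ be the least $t$ such that $\kappa(t)\le k-j$. Let also $t_0=0$ and $t_{k+1}=l$. Then $t_0\le t_1\le\ldots\le t_{k+1}$, and for $0\le j\le k$ and $t\ge0$ we have
\begin{equation}\label{eq:thresholds}
t_j\le t\iff j\le k-\kappa(t).
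\end{equation}
Let $\Delta=\lceil D\log N\rceil$, where the constant $D$ will be fixed below. We define $s_1,\ldots,s_{k+1}$ in turn: $s_j$ is a shortest string for which $\sigma_j=\langle s_1,\ldots,s_j\rangle$ has complexity at least $t_j+\Delta$. By counting, it exists and has length at most $t_j+\Delta$, which is at most $N^2$ for large $N$. We claim that
\begin{equation}\label{eq:seed}
t_j+\Delta\le\KS(\sigma_j)\lesssim t_j+\Delta\qquad(1\le j\le k+1).
\end{equation}
If $s_j$ is nonempty, deleting its last bit makes the complexity smaller than $t_j+\Delta$, so $\KS(\sigma_j)\le t_j+\Delta+O(1)$. If $s_j$ is empty, let $i<j$ be the last index with nonempty $s_i$, or $i=0$ if there is none. Then $\sigma_j$ is determined by $\sigma_i$ and $j$, and $t_i\le t_j$. This proves~\eqref{eq:seed}. Note that the errors do not accumulate, and that the complexity of $\kappa$ plays no role.

\emph{The strings.} Choose a string $w$ with $\KS(w|\sigma_{k+1})\ge|w|$ that consists of five blocks
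$$
w_{abc},\ w_{ab},\ w_{ac},\ w_a,\ w_b
\qquad\text{of lengths}\qquad
n_{abc},\ n_{ab},\ n_{ac},\ n_a+k_2,\ n_b+k.
$$
With our precision, any group of blocks is incompressible given the other blocks and $\sigma_{k+1}$. Let
$$
v=w_{abc}w_{ac},\qquad a=v\,w_{ab}w_a,\qquad b=w_{abc}w_{ab}w_b,\qquad
c=\langle v,\sigma_{k+1},h_1\ldots h_k\rangle,
$$
where $h_1,\ldots,h_k$ are the hash bits of $\langle a,b\rangle$ for the seed $\sigma_k$. Every $u_i$ is simple given $c$.

\emph{Fresh indices.} By the symmetry of information, the choice of $w$ implies $\KS(\sigma_j|a,b)\approx\KS(\sigma_j)$. Hence for every $y$
$$
\KS(\sigma_j|a,b,y)\gtrsim\KS(\sigma_j|a,b)-\KS(y|a,b)\gtrsim\Delta+t_j-\KS(y|a,b).
$$
The constants hidden here do not depend on $D$, because for large $N$ the lengths of the seeds are bounded by a fixed polynomial. So, for large enough $D$,
\begin{equation}\label{eq:fresh}
\text{if }\KS(y|a,b)\lesssim t,\text{ then all }j\in\{1,\ldots,k\}\text{ with }t_j\ge t\text{ are fresh for }y.
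\end{equation}
We use~\eqref{eq:fresh} only for $y=a$, $y=v$, $y=\langle b,v\rangle$ (with $t=0$), and for $y=\langle f,v\rangle$ in the proof of~(B). In these cases the constant in the assumption of~\eqref{eq:fresh} does not depend on $D$ either, so the choice is not circular. From now on $D$ is fixed, and $\Delta\approx0$.

\emph{The profile.} The choice of the block lengths and~\eqref{eq:atoms} give
$$
\KS(a)\approx|a|\approx\KS(a_0),\qquad \KS(b)\approx|b|\approx\KS(b_0),\qquad
I(a:b)\approx n_{abc}+n_{ab}\approx I(a_0:b_0).
$$
Also $\KS(c|a,b)\approx\KS(\sigma_{k+1}|a,b)\approx l$. Let us check that
\begin{equation}\label{eq:profile}
\KS(b|a,c)\approx n_b,\qquad \KS(a|b,c)\approx n_a,\qquad
\KS(a,b|c)\approx n_a+n_b+n_{ab}+k_2.
\end{equation}
For the lower bounds, recall that $c$ adds only $k$ bits to $v$ and $\sigma_{k+1}$, and that the first $k_1$ of them can be computed from $b$ and the seed. So
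\begin{align*}
\KS(b|a,c)&\gtrsim\KS(b|a,\sigma_{k+1})-k\approx n_b,\\
\KS(a|b,c)&\gtrsim\KS(a|b,v,\sigma_{k+1})-k_2\approx n_a,\\
\KS(a,b|c)&\gtrsim\KS(a,b|v,\sigma_{k+1})-k\approx n_a+n_b+n_{ab}+k_2.
\end{align*}
For the upper bounds, apply Lemma~\ref{lem:hash} with $i=k$, $m_1=k_1$ and $m_2=k_2$. We use~\eqref{eq:single} for $y=a$, and~\eqref{eq:pair} for $y=\langle b,v\rangle$ and $y=v$; all indices are fresh for these conditions by~\eqref{eq:fresh}. Since $\KS(b|a)\approx n_b+k$, $\KS(a|b,v)\approx n_a+k_2$ and $\KS(b|v)\approx n_{ab}+n_b+k$, we get
\begin{align*}
\KS(b|a,c)&\lesssim(n_b+k)-k,\\
\KS(a|b,c)&\lesssim(n_a+k_2)-k_2,\\
\KS(a,b|c)&\lesssim(n_{ab}+n_b+k-k_1)+(n_a+k_2)-k_2.
\end{align*}
This proves~\eqref{eq:profile}. By~\eqref{eq:atoms}, the triple $a_0,b_0,c_0$ satisfies~\eqref{eq:profile} too. The seven quantities we have compared determine the profile: the first four give $\KS(a)$, $\KS(b)$, $\KS(a,b)$ and $\KS(a,b,c)$, and subtracting the quantities in~\eqref{eq:profile} from $\KS(a,b,c)$ gives $\KS(a,c)$, $\KS(b,c)$ and $\KS(c)$. We note for later use that
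\begin{equation}\label{eq:key}
\KS(a|c)\approx\KS(a,b|c)-n_b\approx n_a+n_{ab}+k_2\approx\KS(a|v).
\end{equation}

\emph{Proof of} (A). Let $i=k-\kappa(t)$ and $u=u_i$. By~\eqref{eq:thresholds} and~\eqref{eq:seed} we have $\KS(u|a,b)\lesssim\KS(\sigma_i)\lesssim t$, and hence $\KS(b,u|a)\lesssim\KS(b|a)+t$. All indices are fresh for $y=a$, so~\eqref{eq:single} gives
$$
\KS(b|a,u)\lesssim[\KS(b|a)-i]^+\approx n_b+\kappa(t).
$$
Take the string $f$ from Lemma~\ref{lem:aux} for this $u$. It has the required length, $\KS(b|a,f)\lesssim e$, and $\KS(f|a,b)\lesssim\KS(u|a,b)\lesssim t$. Since $u$ is simple given $c$, the lemma and~\eqref{eq:key} give
$$
\KS(b|c,f)\gtrsim\min\{\KS(b|c),\ \KS(a,b|c)-n_b-\kappa(t)+e\}
\approx\min\{\KS(b|c),\ \KS(a|c)+e-\kappa(t)\}.
$$
Complexity is non-negative, so $\KS(b|c,f)\gtrsim S(e,\kappa(t))$.

\emph{Proof of} (B). For $t\ge l$ the claim is contained in~\eqref{eq:trivial}, so let $t<l$. If $|f|\le\KS(b|a)+t-e$, then $|f|=O(N)$ and
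\begin{equation}\label{eq:spare}
\KS(f|a,b)\approx\KS(f|a)+\KS(b|a,f)-\KS(b|a)\lesssim t.
\end{equation}
Thus under either assumption of~(B) the string $y=\langle f,v\rangle$ satisfies $\KS(y|a,b)\lesssim t$. By~\eqref{eq:thresholds} there are $\kappa(t)$ indices $j\le k$ with $t_j>t$, and by~\eqref{eq:fresh} they are fresh for $y$. Now~\eqref{eq:single} and~\eqref{eq:key} give
$$
\KS(b|c,f)\lesssim\KS(b|u_k,y)\lesssim[\KS(a,b|f,v)-\kappa(t)]^+
\lesssim[\KS(a|v)+e-\kappa(t)]^+\approx[\KS(a|c)+e-\kappa(t)]^+.
$$
Together with $\KS(b|c,f)\lesssim\KS(b|c)$, this is the required bound.

\emph{The length of $c$.} So far $c$ has polynomial length. Replace it by the first of its shortest descriptions found by running all programs of length $\KS(c)$ in parallel. The old and the new string are simple given each other, so all the complexities above change by $O(\log N)$. The new string has length $\KS(c)\approx\KS(c_0)=O(N)$.\eop

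In Theorem~\ref{th:curves} we chose all three strings. In the setting of Muchnik's negative result the pair $a,b$ is given, and only $c$ is chosen. Lemma~\ref{lem:hash} handles this setting with no randomness assumption on the pair.

\begin{theorem}\label{th:pair}
Let $a,b$ be any strings of length at most $N$, and let $l$ be an integer with $\KS(b|a)\le l\le N$. Then there is a string $c$ with $\KS(c)\lesssim l$ such that
\begin{itemize}
\item $\KS(b|c)\gtrsim\min\{\KS(a),\KS(b)\}$;
\item $\KS(b|a,c)\approx0$;
\item if $\KS(f)+\KS(b|a,f)\le l$, then $\KS(b|c,f)\lesssim[\KS(a)-\KS(b|a)+\KS(b|a,f)]^+$.
\end{itemize}
\end{theorem}

For independent random strings of lengths $m>n$ and for $l\ge n$, this is the conclusion of~\cite[Theorem~5]{crypto}, obtained without the oracle and with $c$ of complexity $l$ instead of $n+l$. The first open question in~\cite{crypto} asks whether complexity $n$ is enough. As stated there, it has a negative answer when $m<2n$ and $l>n$ with more than logarithmic margins: if $\KS(c)$ were noticeably less than $l$, the message $f=c$ (as in~\cite{crz}) would violate the last claim. So in this range $l$ is the exact value.

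\textbf{Proof}. Let $k=\KS(b|a)$. If $k=0$, the empty $c$ works. Otherwise use the hash function with this $k$, with $k_1=0$, and with $N^2$ in place of $N$. Let $s_1$ be a string of length $l-k+\lceil D\log N\rceil$ with $\KS(s_1|a,b)\ge|s_1|$, and let the other $s_j$ be empty. Put $c=u_k$; then $\KS(c)\lesssim l$. As in~\eqref{eq:fresh}, for a large enough constant $D$ all indices are fresh for every $y$ with $\KS(y|a,b)\lesssim l-k$. We use this for three conditions.

For $y=a$, inequality~\eqref{eq:single} gives the second claim.

For $y=b$, inequality~\eqref{eq:pair} gives $\KS(a|b,c)\lesssim[\KS(a|b)-k]^+$. Also $\KS(a,b|c)\gtrsim\KS(a,b|s_1)-k\approx\KS(a,b)-k$. Subtracting, we get
$$
\KS(b|c)\gtrsim\min\{\KS(a,b)-k,\ \KS(a,b)-\KS(a|b)\}\approx\min\{\KS(a),\KS(b)\}.
$$

Finally, let $\KS(f)+\KS(b|a,f)\le l$. As in~\eqref{eq:spare}, we have $\KS(f|a,b)\lesssim l-k$. So~\eqref{eq:single} applies with $y=f$ and gives $\KS(b|c,f)\lesssim[\KS(a,b|f)-k]^+$. It remains to note that $\KS(a,b|f)\lesssim\KS(a)+\KS(b|a,f)$.\eop

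\textbf{Remark}. The second question in~\cite{crypto} asks when short messages exist. Theorems~\ref{th:main} and~\ref{th:curves} answer it as far as the answer depends on the profile. They also answer a part of the third question, on the conditional complexities of a message of maximal secrecy. Such a message can always be chosen with $\KS(f|a,b,c)\approx0$, and hence with $\KS(f|a,b)\lesssim\KS(c|a,b)$. By~(B), the last bound cannot be improved for any profile in which $S(0,0)$ exceeds $S(0,I(b:c|a))$ by more than a logarithmic term.

\bigskip
\textbf{Open questions}

\begin{enumerate}
\item Our tables are found by exhaustive search. Is there a polynomial-time computable hash function that satisfies Lemma~\ref{lem:hash}, at least with precision $o(N)$?

\item For which triples $a_0,b_0,c_0$ does Theorem~\ref{th:curves} hold with $a=a_0$ and $b=b_0$, so that only the eavesdropper's string is changed?

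\item Suppose that there are two eavesdroppers who do not communicate. The message of Theorem~\ref{th:main}(ii) designed against one of them may help the other. Which pairs of secrecy values can be guaranteed for a given profile of the four strings?
\end{enumerate}

\end{document}
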